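# A Square-Root Barrier for Confidence Sets Based on Sparse Estimators in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider Gaussian linear regression with $n$ observations, $p\ge 2n$ normalized regressors and at most $s\le n$ nonzero coefficients. Suppose an estimator is sparse uniformly over this parameter space. We show that, for every design matrix, an honest confidence set containing the estimator has worst-case diameter at least of order $\sigma s^{3/2}/(n\sqrt{\log s})$. For well-conditioned designs, $p$ polynomial in $n$ and $s=n^b$, this exceeds the unrestricted optimum by a power of $n$ if $b>1/2$, and it diverges if $b>2/3$. The bound extends to a trade-off between false positives and risk that applies to all estimators. For Gaussian regressors with $s\to\infty$, $s\le p^\kappa$, $\kappa<1/2$ and $s\log p=o(n)$, we find the optimal diameter up to constants. We also determine, up to logarithms, the optimal length of a confidence interval for any linear function of the coefficients, under any design satisfying a sparse eigenvalue condition.

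*MSC Subject Classifications:* Primary 62F25; secondary 62C20, 62J07

*Keywords:* sparse estimator, honest confidence set, false positives, fixed design, minimax lower bound

## 1 Introduction

An estimator is sparse if, with high probability, it returns zero for the coefficients that are zero. This property underlies the "oracle" results of Fan and Li (2001) and many later papers. Pötscher (2009) proved that in fixed dimension an honest confidence set containing a sparse estimator cannot have diameter of order $n^{-1/2}$. Leeb and Pötscher (2008) obtained the corresponding result for risk.

These results leave open how serious the loss is. In fixed dimension the inflation factor can diverge arbitrarily slowly. With $p$ regressors and $s$ nonzero coefficients, the minimax squared error for well-conditioned designs is of order $\sigma^2s\log(p/s)/n$ (Raskutti, Wainwright and Yu (2011)). For orthogonal or sufficiently incoherent designs, thresholding achieves $\sigma^2s\log p/n$ without false positives (Lounici (2008)). One might therefore expect sparsity to be nearly free in high dimensions.

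We show that this fails once $s$ is polynomially larger than $\sqrt n$. For **every** normalized design with $p\ge 2n$, every $2\le s\le n$ and **every** estimator,

$$\big(1+\text{maximal expected number of false positives}\big)\times\big(\text{maximal mean squared error}\big)\ \ge\ c\,\frac{\sigma^2s^3}{n^2\log s}.$$

The maxima are over all coefficient vectors with at most $s$ nonzero entries. A parallel bound holds for confidence sets. In particular, no uniformly sparse estimator is uniformly consistent when $s$ is polynomially larger than $n^{2/3}$, although on well-conditioned designs consistent estimation is possible whenever $s\log p=o(n)$.

For Gaussian regressors, under the growth conditions of Theorem 8, we obtain the exact order. If fewer than $m$ false positives are permitted, the smallest attainable squared diameter is of order

$$\sigma^2\,\frac{s\log p}{n}\Big(1+\frac{s^2\log p}{mn}\Big).$$

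Two features of the setting matter. First, sparsity is required uniformly, including at parameters with small nonzero coefficients. Under a lower bound on the nonzero coefficients, support recovery is possible without incoherence (Loh and Wainwright (2017)). Second, the design is fixed, or random with unknown covariance. For independent standard normal regressors, with probabilities averaged over the design, the Lasso avoids the polynomial loss (Wainwright (2009)).

Trade-offs between false positives and accuracy have been studied by Song and Cheng (2023), where the effect on the rate is logarithmic, and for the Lasso path by Su, Bogdan and Candès (2017). The closest lower bounds are those of Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017). They obtain the rate $s\log p/n$ for a single coefficient by perturbing an unknown covariance matrix, with $s$ polynomially smaller than $\sqrt p$. The threshold $n\approx s^2$ also appears in Chen, Li, Tian and Zhu (2026), for sup-norm recovery when the instance may be chosen after the design.

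A given design cannot be perturbed, so our main theorem needs a different argument. We construct one sparse prior that conceals every shift in a whole ellipsoid of dense vectors, whatever the design. This also extends the single-coefficient barrier, up to logarithms, to every normalized fixed design with $p\ge2n$, for all but at most $2n-1$ of the coefficients.

Section 2 contains the general lower bound. Section 3 treats a thresholding estimator and Gaussian regressors. Section 4 deals with linear functions of the coefficients.

## 2 A lower bound for every design

We observe

$$Y=X\theta+\sigma u,\qquad u\sim N(0,I_n),\qquad \theta\in\Theta_s=\{\theta\in\mathbb R^p:\|\theta\|_0\le s\},$$

where $\sigma>0$ is known and $\|\theta\|_0$ counts the nonzero entries. Unless stated otherwise, $X$ is nonrandom and its columns satisfy

$$\|X_j\|^2\le 2n,\qquad j=1,\dots,p. \tag{1}$$

Let $F=\#\{j:\theta_j=0,\ \hat\theta_j\ne0\}$ be the number of false positives of an estimator $\hat\theta$, and let $m\ge1$ be an integer.

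- We call $\hat\theta$ *$(m,\varepsilon)$-sparse* if $P_\theta(F\ge m)\le\varepsilon$ for all $\theta\in\Theta_s$.
- We call it *weakly $(m,\varepsilon)$-sparse* if $P_\theta(\#\{j\in J:\hat\theta_j\neq0\}\ge m)\le\varepsilon$ for every $\theta\in\Theta_s$ and every set $J$ of $2m-1$ indices on which $\theta$ vanishes.

The first property implies the second. Weak $(1,\varepsilon)$-sparsity says that $P_\theta(\hat\theta_j\neq0)\le\varepsilon$ whenever $\theta_j=0$. It is the uniform, finite-sample form of the definition in Pötscher (2009).

As in that paper, a random set $\mathcal C$ is *based on* $\hat\theta$ if it contains $\hat\theta$ almost surely. Its minimal coverage probability is $\inf_{\theta\in\Theta_s}P_\theta(\theta\in\mathcal C)$. Events involving $\mathcal C$ are assumed measurable. The letters $c,C$ denote positive universal constants, and $d$ denotes total variation distance.

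**Theorem 1.** *There are universal constants $c>0$ and $s_0$ with the following property. Let $p\ge2n$, $s_0\le s\le n$ and $1\le m\le s/4$. Let $X$ satisfy (1), and put*

$$r^2=c\,\frac{\sigma^2s^3}{m\,n^2\log s}.$$

*For every weakly $(m,\varepsilon)$-sparse estimator there is a $\theta\in\Theta_s$ such that*

$$P_\theta(\|\hat\theta-\theta\|\ge r)\ge1-2\varepsilon-1/s. \tag{2}$$

*If $\mathcal C$ is based on $\hat\theta$ and has minimal coverage probability $\delta$, then at the same $\theta$*

$$P_\theta(\operatorname{diam}\mathcal C\ge r)\ge\delta-2\varepsilon-1/s. \tag{3}$$

Most proofs use *standard units*, in which $(Y,X,\theta)$ is replaced by $(Y/\sigma,\ X/\sqrt n,\ \sqrt n\theta/\sigma)$. Then $\sigma=1$ and $\|X_j\|^2\le2$. Squared distances between parameters are converted back by multiplying by $\sigma^2/n$.

The main work is in the next lemma. Matching the low frequencies of two priors is a known device in the normal means model; see Cai and Jin (2010) and Carpentier and Verzelen (2019). Here we need one prior that serves for all shifts and all designs.

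**Lemma 2.** *There are universal constants $c_0>0$ and $k_0$ with the following property. Let $k\ge k_0$ be an integer, and let $\lambda_1,\dots,\lambda_N>0$ have sum at most $k/8$. There is a random vector $\gamma\in\mathbb R^N$ with $\|\gamma\|_0\le k$ such that, for every $w\in\mathbb R^N$ with*

$$\sum_l w_l^2/\lambda_l\le c_0k/\log k, \tag{4}$$

*some random vector $\gamma^w$ with $\|\gamma^w\|_0\le k$ satisfies*

$$d\big(A(\gamma+w)+u,\ A\gamma^w+u\big)\le k^{-2}.$$

*Here $A$ is any matrix with $N$ columns of length at most $2$, and $u$ is an independent standard normal vector.*

**Proof.** *Step 1: a kernel.* Fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\mu$ be the standard Cauchy density. There is a constant $C_K\ge1$ such that $|K''(x+v)|\le C_K\mu(x)$ for all $x$ and $|v|\le1$. Put $L^2=64\log k$, $K_L(x)=LK(Lx)$ and $\mu_L(x)=L\mu(Lx)$. Then

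$$|K_L''(x+v)|\le C_KL^2\mu_L(x)\qquad\text{for }|v|\le1/L. \tag{5}$$

Let $\varphi$ be the $N(0,1/4)$ density and $f=\varphi-K_L*\varphi$. The Fourier transform of $f''$ vanishes on $[-L,L]$. Both it and its derivative are bounded by $C(1+|t|^3)e^{-t^2/8}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$ for Schwartz functions $g$. Hence

$$\|f''\|_1\le Ce^{-L^2/16}=Ck^{-4}. \tag{6}$$

*Step 2: one coordinate.* For $\lambda>0$ let $G=(1-\lambda')\delta_0+\lambda'\mu_L$, where $\lambda'=\min(\lambda,1)$ and $\delta_x$ is the point mass at $x$. For a real number $w$ set

$$\eta=\lambda+C_KL^2w^2/\lambda.$$

We construct a probability measure $G_w$ with

$$G_w(\mathbb R\setminus\{0\})\le\lambda+\eta,\qquad \|(G*\delta_w-G_w)*\varphi\|_1\le C\lambda k^{-4}. \tag{7}$$

If $\eta\ge1$, take $G_w=G*\delta_w$.

Otherwise $\lambda<1$. Let $\xi$ have the law $H=(1-\eta)\delta_0+\eta\delta_{w/\eta}$. Since $\eta\ge2L|w|$ and $\eta\ge C_KL^2w^2/\lambda$,

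$$E\xi=w,\qquad|\xi-w|\le1/L,\qquad E(\xi-w)^2\le w^2/\eta\le\lambda/(C_KL^2).$$

Put $D=\delta_w-H$. For smooth $g$, Taylor's formula gives

$$(D*g)(x)=-E\Big[(\xi-w)^2\int_0^1(1-v)\,g''\big(x-w-v(\xi-w)\big)\,dv\Big].$$

Together with (5), this yields

$$|(D*K_L)(x)|\le\lambda\mu_L(x-w),\qquad\|D*f\|_1\le\lambda\|f''\|_1.$$

Also $\int D*K_L=0$. Therefore

$$G_w=(1-\lambda)(H+D*K_L)+\lambda\,\mu_L(\cdot-w)$$

is a probability measure. Its mass at zero is at least $(1-\lambda)(1-\eta)$. Moreover,

$$(G*\delta_w-G_w)*\varphi=(1-\lambda)\,D*f.$$

Now (7) follows from (6).

*Step 3: all coordinates.* Give $\gamma$ and $\gamma^w$ independent coordinates with the laws $G$ and $G_w$ belonging to $(\lambda_l,w_l)$. The law of $\gamma$ does not depend on $w$. As in Lindeberg's method, replace $\gamma_l+w_l$ by $\gamma^w_l$ one coordinate at a time.

Since $\|A_l\|\le2$, at the $l$-th step we can write $u=A_lu_0+u_1$, with independent $u_0\sim N(0,1/4)$ and $u_1\sim N(0,I-A_lA_l'/4)$. The two vectors compared at that step are then obtained from $\gamma_l+w_l+u_0$ and $\gamma_l^w+u_0$ by the same Markov kernel. By (7), the total distance over all steps is at most $Ck^{-4}\sum_l\lambda_l\le Ck^{-3}$.

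Take $c_0=1/(256C_K)$. By (4) and (7), each of $\|\gamma\|_0$ and $\|\gamma^w\|_0$ is a sum of independent indicators with total mean at most

$$2\sum_l\lambda_l+C_KL^2\sum_lw_l^2/\lambda_l\le k/2.$$

Each therefore exceeds $k$ with probability at most $2^{-k}e^{k/2}\le e^{-k/6}$. Replace either vector by zero when this happens. The resulting distance is at most $Ck^{-3}+2e^{-k/6}$, which is below $k^{-2}$ for $k\ge k_0$. $\square$

The next lemma adapts Pötscher's contiguity argument. Each block of coefficients may have its own null prior. We never need the blocks to vanish simultaneously, which is why the bound can exceed the ordinary minimax rate.

**Lemma 3.** *Let $J_1,\dots,J_B$ be disjoint sets of $2m-1$ indices. Let $\Pi,\Pi_1,\dots,\Pi_B$ be priors on $\Theta_s$, inducing laws $Q,Q_1,\dots,Q_B$ of the data. Suppose that:*

- *under $\Pi$, $|\theta_j|\ge\beta$ for all $j\in\bigcup_bJ_b$;*
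- *under $\Pi_b$, $\theta$ vanishes on $J_b$;*
- *$B^{-1}\sum_bd(Q,Q_b)\le\tau$.*

*Then for every weakly $(m,\varepsilon)$-sparse estimator there is a $\theta\in\Theta_s$ with*

$$P_\theta\big(\|\hat\theta-\theta\|^2\ge Bm\beta^2/2\big)\ge1-2\varepsilon-2\tau.$$

**Proof.** Let $E_b$ be the event that at least $m$ estimates in $J_b$ are nonzero. Then $Q_b(E_b)\le\varepsilon$. Under $Q$, the expected fraction of the events $E_b$ that occur is thus at most $\varepsilon+\tau$. By Markov's inequality, at least half of them fail with probability at least $1-2\varepsilon-2\tau$.

If $E_b$ fails, at least $m$ estimates in $J_b$ are zero. Under $\Pi$ these contribute at least $m\beta^2$ to the squared error. The asserted inequality therefore holds on average under $\Pi$, and hence at some $\theta$. $\square$

**Proof of Theorem 1.** Use standard units. All parameters below vanish outside the first $2n$ coordinates, so we keep only the corresponding columns of $X$. Put

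$$q=2m-1,\qquad B=\lfloor s/(2q)\rfloor,\qquad t=Bq,\qquad k=\lfloor s/2\rfloor. \tag{8}$$

Then $s/4\le t\le s/2\le n/2$.

We first find short vectors in the kernel of $X$ by averaging determinants, as in Avron and Boutsidis (2013). Let $P$ be the orthogonal projector in $\mathbb R^{2n}$ onto an $n$-dimensional subspace of that kernel. Its principal minors are nonnegative, and those of order $t$ sum to $\binom nt$. By the cofactor formula,

$$\sum_{|T|=t,\ \det P_{TT}>0}\det(P_{TT})\operatorname{tr}(P_{TT}^{-1})\le(2n-t+1)\binom n{t-1}.$$

Consequently some $T$ of size $t$ satisfies

$$\operatorname{tr}(P_{TT}^{-1})\le t\,\frac{2n-t+1}{n-t+1}\le3t.$$

Let $w^j$, $j\in T$, be the columns of $W=P_{\cdot T}P_{TT}^{-1}$. We have $XW=0$, the rows of $W$ indexed by $T$ form the identity, and $W'W=P_{TT}^{-1}$. In particular, $\sum_j\|w^j\|^2\le3t$.

Divide $T$ into $B$ blocks $J_b$ of size $q$. By averaging over signs, we can choose $\epsilon_j=\pm1$ so that

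$$v_b=\sum_{j\in J_b}\epsilon_jw^j\qquad\text{satisfies}\qquad\|v_b\|^2\le\sum_{j\in J_b}\|w^j\|^2.$$

At least $B/2$ blocks then have $\|v_b\|^2\le6q$. Call these blocks good.

Set

$$\beta^2=\frac{c_0k^2}{96\,qn\log k}.$$

Let $\theta^0$ have entries $\beta\epsilon_j$ on $T$ and zeros elsewhere. Let $\theta^b$ be $\theta^0$ with the entries in $J_b$ set to zero. Since $Xv_b=0$,

$$X\theta^0=X(\theta^b+w),$$

where $w$ equals $-\beta v_b$ off $T$ and zero on $T$.

Apply Lemma 2 to the coordinates outside $T$, with $\lambda_l=k/(16n)$. For a good block,

$$\sum_lw_l^2/\lambda_l\le96\,qn\beta^2/k=c_0k/\log k.$$

Let $\Pi$ be the law of $\theta^0+\gamma$, and $\Pi_b$ the law of $\theta^b+\gamma^w$. These are priors on $\Theta_s$ because $t+k\le s$. Lemma 2 gives $d(Q,Q_b)\le k^{-2}$ for every good block.

Apply Lemma 3 to the good blocks. At some $\theta$, with probability at least $1-2\varepsilon-2k^{-2}$,

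$$\|\hat\theta-\theta\|^2\ge\frac{Bm\beta^2}4\ge\frac{s\beta^2}{32}\ge c\,\frac{s^3}{mn\log s}.$$

For $s\ge s_0$ we have $k\ge k_0$ and $2k^{-2}\le1/s$. Returning to the original units gives (2). Finally, $\operatorname{diam}\mathcal C\ge\|\hat\theta-\theta\|$ whenever $\mathcal C$ contains both points, which gives (3). $\square$

**Corollary 4.** *Let $p\ge2n$ and $2\le s\le n$, and let $X$ satisfy (1). Every estimator satisfies*

$$\Big(1+\sup_{\theta\in\Theta_s}E_\theta F\Big)\,\sup_{\theta\in\Theta_s}E_\theta\|\hat\theta-\theta\|^2\ge c\,\frac{\sigma^2s^3}{n^2\log s}.$$

**Proof.** Denote the two suprema by $\bar F$ and $\bar R$, and put $m=\lfloor8\bar F\rfloor+1$. By Markov's inequality, $\hat\theta$ is $(m,1/8)$-sparse. If $s\ge s_0$ and $m\le s/4$, then (2) gives $\bar R\ge r^2/2$, which suffices.

Otherwise $1+\bar F\ge cs$. Fix a set $S$ of $s$ coordinates and put the prior $N(0,v^2I_s)$ on them. Its Bayes risk is

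$$\operatorname{tr}\big(X_S'X_S/\sigma^2+v^{-2}I_s\big)^{-1}\ge\frac{s}{2n/\sigma^2+v^{-2}}.$$

Letting $v\to\infty$ gives $\bar R\ge\sigma^2s/(2n)$. The product is then at least $c\sigma^2s^2/n\ge c\sigma^2s^3/n^2$. $\square$

**Remark 5.** (Asymptotic form) Let $p_n\ge2n$, $s_n\le n$ and $s_n\to\infty$. Suppose $P_{n,\theta}(\hat\theta_{n,j}=0)\to1$ uniformly over $\theta\in\Theta_{s_n}$ and $j$ with $\theta_j=0$. If $\mathcal C_n$ is based on $\hat\theta_n$ and has asymptotic minimal coverage probability $\delta$, then (3) gives

$$\liminf_{n\to\infty}\ \sup_{\theta\in\Theta_{s_n}}P_{n,\theta}\Big(\operatorname{diam}\mathcal C_n\ge\frac{c\,\sigma s_n^{3/2}}{n\sqrt{\log s_n}}\Big)\ge\delta.$$

For fixed $\sigma$, the threshold in this display diverges if $s_n/(n^2\log n)^{1/3}\to\infty$.

**Remark 6.** (Accurate estimators must select irrelevant variables) Under the conditions of Corollary 4, an estimator with maximal risk at most $C_1\sigma^2s\log p/n$ satisfies

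$$1+\sup_{\theta\in\Theta_s}E_\theta F\ge\frac{c\,s^2}{C_1\,n\log s\,\log p}.$$

This holds for every penalty, tuning rule and post-processing step.

## 3 An example: thresholding a one-step estimator

In addition to (1), consider two conditions on the design.

**(A1)** $\|Xv\|^2\ge n\|v\|^2/2$ for all $v\in\Theta_{2s}$.

**(A2)** There is an $n\times p$ matrix $Z$ with $\|Z_j\|^2\le2n$ such that every submatrix of $I_p-Z'X/n$ with at most $s$ rows and $2s$ columns has spectral norm at most $\rho$.

Both hold with $Z=X$ if $X/\sqrt n$ has restricted isometry constant $\rho\le1/2$ of order $3s$.

Let $\bar\theta$ minimize $\|Y-X\theta\|$ over $\Theta_s$. We apply the one-step correction of Zhang and Zhang (2014) and Javanmard and Montanari (2014), and then threshold:

$$\tilde\theta=\bar\theta+Z'(Y-X\bar\theta)/n,\qquad\hat\theta_j=\tilde\theta_j\,\mathbf 1\big(|\tilde\theta_j|>\sigma\eta/\sqrt n\big).$$

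Here $z=2\sqrt{\log(4p/\varepsilon)}$ and $\eta=z\big(1+\rho\sqrt{32s/m}\big)$.

**Proposition 7.** *Assume (1), (A1) and (A2). Let $1\le m\le s$ and $0<\varepsilon<1$. For every $\theta\in\Theta_s$, with probability at least $1-\varepsilon$, both $F<m$ and*

$$\|\hat\theta-\theta\|^2\le C\sigma^2\,\frac{s\log(4p/\varepsilon)}n\Big(1+\frac{\rho^2s}m\Big).$$

**Proof.** Use standard units, dividing $Z$ by $\sqrt n$ as well. Each of the events $\|X'u\|_\infty\le z$ and $\|Z'u\|_\infty\le z$ has probability at least $1-\varepsilon/2$. On the first, $h=\bar\theta-\theta$ satisfies

$$\|h\|^2/2\le\|Xh\|^2\le2u'Xh\le2z\sqrt{2s}\,\|h\|.$$

Hence

$$\|h\|^2\le32sz^2,\qquad\|h\|_1\le8sz. \tag{9}$$

Now work on both events. We have $\tilde\theta-\theta=g+Z'u$ with $g=(I-Z'X)h$. By (A2) and (9), $\|g_J\|^2\le32\rho^2sz^2$ whenever $|J|\le s$. A false positive $j$ has $g_j^2>32\rho^2sz^2/m$, so there are fewer than $m$ false positives.

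The error vanishes outside the true support and the false positives. On those coordinates, $|\hat\theta_j-\theta_j|\le\eta+z+|g_j|$. Therefore

$$\|\hat\theta-\theta\|\le\sqrt{2s}\,(\eta+z)+2\rho\|h\|\le Cz\sqrt s\,\big(1+\rho\sqrt{s/m}\big).\qquad\square$$

Inequality (9) also supplies the unrestricted benchmark. Under (A1), a ball around $\bar\theta$ of radius $C\sigma\sqrt{s\log(4p/\varepsilon)/n}$ has minimal coverage probability at least $1-\varepsilon$.

### 3.1 The exact order for Gaussian regressors

Consider all confidence sets that are based on some $(m,\varepsilon)$-sparse estimator and have minimal coverage probability at least $1-\varepsilon$. Let $D^*$ be the infimum of their maximal diameters.

**Theorem 8.** *Fix $0<\kappa<1/2$ and $0<\varepsilon<1/3$. Let $n\to\infty$ with $s\to\infty$, $s\le p^\kappa$, $s\log p/n\to0$ and $1\le m\le s$. Put*

$$\psi^2=\sigma^2\,\frac{s\log p}n\Big(1+\frac{s^2\log p}{mn}\Big).$$

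*There are $c_1,c_2>0$, depending only on $\kappa$ and $\varepsilon$, for which the following hold.*

*(a) Let $X$ have independent $N(0,1)$ entries, and compute $D^*$ with the realized $X$ held fixed. Then $c_1\psi\le D^*\le c_2\psi$ with probability tending to one.*

*(b) Let the rows of $X$ be independent $N(0,\Sigma)$, independent of $u$, where $\Sigma$ is unknown with eigenvalues in $[2/3,3/2]$. Take probabilities over $X$ and $u$, and require sparsity and coverage for all $(\theta,\Sigma)$. Then $c_1\psi\le D^*\le c_2\psi$ for all large $n$.*

The second-moment calculations below follow Ingster, Tsybakov and Verzelen (2010). The covariance perturbation in (b) is of the kind used by Ren et al. (2015) and Cai and Guo (2017).

**Proof.** Constants may depend on $\kappa$ and $\varepsilon$.

*Upper bounds.* Take $\Sigma=I$ in (a). For fixed unit vectors $v,w$, the quantity $v'(\Sigma^{-1}X'X/n-I)w$ is an average of $n$ independent centered variables with bounded sub-exponential norm. Apply Bernstein's inequality, nets of the unit spheres, and a union bound over supports. This gives the submatrix bound in (A2) for $Z=X\Sigma^{-1}$ with $\rho=C\sqrt{s\log p/n}$.

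The same argument gives $\|Z_j\|^2\le2n$ and $n\|v\|^2/2\le\|Xv\|^2\le2n\|v\|^2$ on $\Theta_{2s}$. All these statements hold with probability tending to one, uniformly in $\Sigma$.

Knowledge of $\Sigma$ is not needed. The matrices $Z$ satisfying (A2) with this $\rho$ form a compact convex set determined by $X$. Use its element of least Frobenius norm, and put $\hat\theta=0$ if the set is empty. Proposition 7, with $\varepsilon/2$ in place of $\varepsilon$, gives $D^*\le c_2\psi$.

*The first term of the lower bounds.* There are at least $\exp(cs\log p)$ binary vectors of weight $s$ at mutual Hamming distance at least $s/2$ (Massart (2007, Lemma 4.10)). Scale them by a small multiple of $\sigma\sqrt{\log p/n}$. The Kullback–Leibler divergence between two of them is at most $n\|\theta-\theta'\|^2/\sigma^2$. In (a) this holds on the event above, and in (b) we take $\Sigma=I$.

By Fano's inequality, every estimator has squared error at least $c\sigma^2s\log p/n$ with probability at least $1/2$ at one of these vectors. Thus $(D^*)^2\ge c\sigma^2s\log p/n$. This settles the case $m>s/4$.

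*Preparation for the second term.* Let $m\le s/4$, and define $q,B,t,k$ by (8). Divide $T=\{1,\dots,t\}$ into blocks $J_b$ of size $q$. Put $\theta^0=\beta1_T$, with $\beta$ chosen below.

We will verify the hypotheses of Lemma 3 with $\tau\to0$, in probability in case (a). The proof of that lemma is unchanged if the priors also govern $\Sigma$. Since $3\varepsilon<1$, it will follow that

$$(D^*)^2\ge Bm\beta^2/2\ge s\beta^2/16. \tag{10}$$

Set $\zeta=(1-2\kappa)/4$ and $M=\lceil p^{\kappa+2\zeta}\rceil$. From the indices outside $T$, form $k$ disjoint groups, each of size at least $p/s\ge p^{\kappa+4\zeta}$. Each group will have $M$ *candidates*, by default its first $M$ members. Form a random set $S$ by choosing one candidate uniformly from each group, independently. For an independent copy $\tilde S$, the overlap $N=|S\cap\tilde S|$ is $\mathrm{Bin}(k,1/M)$. Hence

$$E\,p^{\zeta N}\le\exp(kp^\zeta/M)\to1. \tag{11}$$

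*The second term in (a).* Use standard units. Put $\alpha^2=\zeta\log p$ and $\nu=k\alpha^2/n\to0$.

Suppose the candidates carry independent vectors $\xi_l\sim N(0,I_{n'}/n)$, where $n'\le n$. Let $f_\xi$ be the conditional density, given these vectors, of $\alpha\sum_{l\in S}\xi_l$ plus standard normal noise. Let $f_0$ be the $N(0,(1+\nu)I_{n'})$ density. We claim that

$$E\,d(f_\xi,f_0)\to0. \tag{12}$$

For fixed $S,\tilde S$, the expected product of the two component densities at $y$ is a normal density evaluated at $(y,y)$. Its coordinate pairs are independent, with variances $1+\nu$ and correlation $c_N=N\alpha^2/(n+k\alpha^2)$. Dividing by $f_0(y)$ and integrating gives $(1-c_N)^{-n'}$. Since $(1-c_N)^{-1}\le1+N\alpha^2/n$,

$$E\int f_\xi^2/f_0\le E\,e^{\alpha^2N}=E\,p^{\zeta N}.$$

Thus (11) implies (12).

Let $\Pi$ be the law of $\theta^0+\alpha1_S$ with the default candidates, and let $R=N(X\theta^0,(1+\nu)I_n)$. By (12), $E_X\,d(Q,R)\to0$.

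To construct $\Pi_b$, let $g$ be the upper $p^{-\zeta}$ quantile of $N(0,1)$. Let $\bar g$ be the mean of a standard normal variable conditioned to exceed $g$. Then $\bar g$ is of order $\sqrt{\log p}$, and the conditional variance is at most one. Choose

$$\beta=k\alpha\bar g/\sqrt{qn}.$$

Put $x_b=X1_{J_b}$ and $v_b=x_b/\|x_b\|$. Given the columns in $T$, the variables $g_l=\sqrt n\,v_b'X_l$, $l\notin T$, are independent standard normal. They are also independent of the projections $\xi_l$ of the $X_l$ onto $v_b^\perp$.

In each group, take as candidates the first $M$ indices with $g_l>g$. The expected number of such indices in a group is at least $p^{\kappa+3\zeta}$. By Chernoff's bound, all groups have enough of them with probability tending to one. Let $\Pi_b$ be the law of $\theta^0-\beta1_{J_b}+\alpha1_S$. On the exceptional event, omit the last term.

Under $\Pi_b$, outside that event,

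$$Y-X\theta^0=\Delta v_b+\alpha\sum_{l\in S}\xi_l+u,\qquad\Delta=\frac\alpha{\sqrt n}\sum_{l\in S}(g_l-\bar g)-\beta(\|x_b\|-\sqrt q).$$

Condition on which of the $g_l$ exceed $g$. This pattern is independent of $x_b$, and $E(\|x_b\|-\sqrt q)^2\le2q/n$. Therefore

$$E|\Delta|\le\alpha\sqrt{k/n}+\sqrt2\,k\alpha\bar g/n\to0.$$

Deleting $\Delta v_b$ changes the law by at most $E|\Delta|$ in expected total variation. What remains is a standard normal component along $v_b$ and an independent component in $v_b^\perp$ to which (12) applies. Since $\nu\to0$, we obtain $E_X\,d(Q_b,R)\to0$, uniformly in $b$.

Hence $\tau\to0$ in probability. Now (10) gives $(D^*)^2\ge cs^3\log^2p/(mn)$ in standard units, as required.

*The second term in (b).* Use the original units with $\sigma=1$, and the default candidates. Put

$$\alpha^2=\frac{\zeta\log p}{4n},\qquad\beta=\frac{k\alpha^2}{\sqrt q},\qquad\nu=k\alpha^2(1-k\alpha^2).$$

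Under $\Pi$, let $\Sigma=I$ and $\theta=\theta^0+\sqrt{\nu/k}\,1_S$. Under $\Pi_b$, with $v=1_{J_b}/\sqrt q$, let

$$\Sigma=I+\alpha(v1_S'+1_Sv'),\qquad\theta=\theta^0-\beta1_{J_b}+\alpha1_S.$$

The eigenvalues of $\Sigma$ are admissible for large $n$ because $k\alpha^2\to0$.

For one observation $(x,y)$, let $e=y-x'\theta^0$. Under $\Pi_b$, given $S$, we have $\operatorname{Cov}(x,e)=\alpha(1-k\alpha^2)1_S$. Under every prior, $\operatorname{Var}(e)=1+\nu$. Thus in each case $(x,e/\sqrt{1+\nu})$ is, given $S$, centered normal with covariance

$$I+A_S,\qquad A_S=a1_S'+1_Sa'.$$

Here $a\in\mathbb R^{p+1}$ does not depend on $S$, vanishes on all the groups, and has $\|a\|^2\le2\alpha^2$.

Relative to the standard normal law, the likelihood ratios of $n$ observations for $S$ and $\tilde S$ have inner product

$$\det(I-A_SA_{\tilde S})^{-n/2}=(1-N\|a\|^2)^{-n}\le e^{4n\alpha^2N}=p^{\zeta N}$$

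for large $n$. By (11), $Q$ and all the $Q_b$ approach one common law in total variation, uniformly in $b$. Now (10) gives $(D^*)^2\ge cs^3\log^2p/(mn^2)$. $\square$

**Remark 9.** The upper bound did not use $s\le p^\kappa$. Thus, whenever $s\log p=o(n)$ and $s^2\ge mn$, typical Gaussian designs attain the bound of Theorem 1 up to logarithmic factors.

## 4 Confidence intervals for linear functions

One might try to avoid these losses by protecting a coefficient of interest from selection, as in the partially sparse setting of Pötscher (2009). Lemma 2 shows what can be achieved in this way. In this section no sparsity is required of the estimator.

For $a\in\mathbb R^p$ and $0<\varepsilon\le1/4$, let $\ell(a)$ be the infimum length of fixed-length intervals for $a'\theta$ with minimal coverage probability at least $1-\varepsilon$. Define

$$\omega(a)=\max\{a'w:\ \|Xw\|\le\sigma,\ \|w\|_1\le\sigma s/\sqrt n\}.$$

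Moduli of this type govern inference over convex parameter spaces (Donoho (1994); Armstrong, Kolesár and Kwon (2020)). The next result shows that, up to logarithms, this modulus also governs inference over the nonconvex set $\Theta_s$.

**Theorem 10.** *Let $X$ satisfy (1), and let $s_0\le s\le p$, with $s_0$ a sufficiently large universal constant.*

*(a) For every $a$, we have $\ell(a)\ge c\,\omega(a)/\sqrt{\log s}$.*

*(b) Under (A1), for every $a$, we have $\ell(a)\le C\omega(a)\sqrt{\log(4p/\varepsilon)}$.*

*(c) For all but at most $2n-1$ of the coordinate vectors $e_j$,*

$$\ell(e_j)\ge\frac{c\,\sigma s}{n\sqrt{\log s}}.$$

**Proof.** Use standard units.

(a) Normalize $\|a\|_\infty=1$. Consider an interval of length $\ell$ and midpoint $\hat\vartheta$ with the required coverage. Two normal laws with identity covariance and means at distance at most one have total variation distance below $0.39$. Comparing $\theta=0$ with $\theta=e_j/\sqrt2$, where $|a_j|=1$, therefore gives $\ell\ge1/\sqrt2$.

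Let $w$ be a maximizer in the definition of $\omega(a)$, multiplied by $\min(1,\sqrt{c_0/8})/\sqrt{\log s}$. On its support, put $\lambda_l=s|w_l|/(8\|w\|_1)$. Then (4) holds with $k=s$. Apply Lemma 2 to these columns of $X$, with the row $a'$ appended. The columns have length at most $\sqrt3$. The extra row corresponds to an auxiliary observation $Y_0=a'\theta+u_0$, where $u_0\sim N(0,1)$.

When $\theta=\gamma^w$, we have $|\hat\vartheta-Y_0|\le\ell/2+3$ with probability at least $0.747$. By Lemma 2, the same event has probability at least $0.737$ when $\theta=\gamma+w$. In that case, therefore,

$$|\hat\vartheta-a'\gamma-a'w|\le\ell/2+6$$

with probability at least $0.73$.

Since $\|Xw\|\le1$, this last event has probability at least $0.34$ when $\theta=\gamma$. But then also $|\hat\vartheta-a'\gamma|\le\ell/2$ with probability at least $0.75$. The two events intersect, so $a'w\le\ell+6\le10\ell$.

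(b) By convex duality, there is a $v\in\mathbb R^n$ with

$$\omega(a)=\|v\|+s\|a-X'v\|_\infty.$$

The estimator $a'\bar\theta+v'(Y-X\bar\theta)$ has error $(a-X'v)'h+v'u$. Inequality (9) uses only (1) and (A1). It holds together with $|v'u|\le z\|v\|$ with probability at least $1-\varepsilon$. The absolute error is then at most $8z\,\omega(a)$.

(c) Take any $2n$ columns, and let $P$ be as in the proof of Theorem 1. Some $j$ has $P_{jj}\ge1/2$. The kernel vector $w=Pe_j$ satisfies $w_j=P_{jj}$ and $\|w\|_1\le\sqrt{2nP_{jj}}$. Hence $\omega(e_j)\ge s/(2\sqrt n)$.

Every set of $2n$ indices contains such a $j$, so at most $2n-1$ indices violate this inequality. Apply (a) and return to the original units. $\square$

For the coefficients in (c), honest intervals of length $O(\sigma/\sqrt n)$ can exist only if $s=O(\sqrt{n\log n})$. This is true even though the design and the error variance are known.

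## 5 Summary

- For every normalized design with $p\ge2n$ and $s_0\le s\le n$, uniform sparsity forces honest confidence sets to have worst-case diameter at least of order $\sigma s^{3/2}/(n\sqrt{\log s})$.
- Permitting fewer than $m\le s/4$ false positives divides this bound by $\sqrt m$. For Gaussian regressors, under the conditions of Theorem 8, thresholding a one-step estimator attains the optimal order.
- The exact logarithmic factors for general designs are not determined here.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

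Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.

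Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* 2.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā* 71-A. arXiv:0711.1036.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Song, Q. and Cheng, G. (2023). Optimal false discovery control of minimax estimators. *Bernoulli* 29.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

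Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
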